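# A short proof of the weak convergence of an inertial reflected–forward–backward splitting algorithm for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 49J40, 65K15

**Keywords:** Inertial method; Monotone inclusion; Monotone operator; Reflected–forward–backward algorithm; Weak convergence

## Abstract

We give a short proof of the weak convergence theorem of Izuchukwu, Reich and Shehu for the reflected–forward–backward splitting algorithm with step size $\gamma$ and two inertial parameters $\theta,\delta$. As in their theorem, $A$ is maximal monotone on a real Hilbert space, $B$ is monotone and $L$-Lipschitz continuous, and $A+B$ has a zero. The proof follows the reflected points instead of the iterates. These points obey a recursion of forward-reflected-backward type, whose analysis takes one bilinear identity and one elementary estimate. Our only condition on the parameters is $2\gamma L+\theta+\delta+2|\theta+\delta|+2|\delta|<1$, which is weaker than the original conditions. Without inertia it reads $\gamma<1/(2L)$. This improves the bound $(\sqrt2-1)/L$ of Cevher and Vũ and, by an example of Shehu, cannot be improved further.

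## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $B:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We study the monotone inclusion problem (MIP)

$$\text{find } x\in\mathcal H \text{ such that } \mathbf 0\in(A+B)x, \tag{1.1}$$

and assume throughout that its solution set $(A+B)^{-1}(\mathbf 0)$ is nonempty.

Splitting algorithms for (1.1) use values of $B$ and of the resolvent $J^A_\gamma=(I_{\mathcal H}+\gamma A)^{-1}$. The forward–backward algorithm [1,2] may fail if $B$ is not cocoercive. Tseng's algorithm [3] needs no cocoercivity, but evaluates $B$ twice per iteration. One evaluation suffices in the forward-reflected-backward (FRB) algorithm of Malitsky and Tam [4],

$$x_{n+1}=J^A_\gamma(x_n-2\gamma Bx_n+\gamma Bx_{n-1}), \tag{1.2}$$

which converges weakly for $0<\gamma<1/(2L)$ and has a very short convergence proof.

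One evaluation also suffices in the reflected–forward–backward (RFB) algorithm

$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=J^A_\gamma(x_n-\gamma By_n). \tag{1.3}$$

It is due to Malitsky [5] when $A$ is a normal cone and to Cevher and Vũ [6] in general. Both papers prove weak convergence for $0<\gamma<(\sqrt2-1)/L$. Another analysis, with convergence rates, appears in [7]. Chang, Li and Yang [8] report that the range $\gamma<1/(2L)$ has been reached for normal cones, and they leave open whether it is valid when $A$ is a subdifferential. Shehu [9] has shown that (1.3) can fail when $\gamma\ge1/(2L)$.

Inertial versions of (1.2) are studied in [4,10,11]. For (1.3), Izuchukwu, Reich and Shehu [12] replaced $x_n$ in the resolvent step by

$$w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}).$$

Their main result [12, Theorem 3.1] asserts weak convergence to a solution of (1.1) provided that

$$
\begin{gathered}
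\delta\in\left(-\tfrac19,-\tfrac5{54}\right]\cup\{0\},\qquad 0\le\theta<\frac{9\delta+1}{7-8\delta},\\
0<\gamma<\min\left\{\frac{1+\sqrt{1+16\theta(1-4\theta+36\delta\theta)}}{8L},\ \frac{8\delta(1+\theta)+1+\delta-7\theta}{L(1+\sqrt2)}\right\}.
\end{gathered}\tag{1.4}
$$

**Advantages of working with the reflected points.** The proofs in [5,6,12] follow the distance from $x_n$ to a solution, although $B$ is evaluated at $y_n$. This mismatch produces cross terms, which are then split with carefully chosen weights. We instead apply the reflection to the recursion itself, taking twice step $n$ minus step $n-1$. If $p_n\in\gamma Ax_n$ is the element supplied by the resolvent, then (1.3) becomes

$$y_{n+1}+(2p_{n+1}-p_n)=y_n-2\gamma By_n+\gamma By_{n-1}.$$

This is (1.2) for the sequence $\{y_n\}$, except that $2p_{n+1}-p_n$ need not belong to $\gamma Ay_{n+1}$. A one-line identity shows that this vector still satisfies the required monotonicity inequality, up to a telescoping term. The inertial terms are linear, so the reflection does not change their form.

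In this paper we use this observation to prove weak convergence of the algorithm of [12] whenever $\gamma>0$ and

$$2\gamma L+\theta+\delta+2|\theta+\delta|+2|\delta|<1. \tag{1.5}$$

Since (1.4) implies (1.5), we recover [12, Theorem 3.1] in full. The case $\theta=\delta=0$ answers the question in [8] affirmatively, for every maximal monotone $A$. The only results we quote are the standard facts of Section 2. Our energy function is modelled on that of [4], and Remark 3.2 lists the other ideas we borrow.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $\rightharpoonup$ for weak convergence. An operator $A:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle p-q,x-y\rangle\ge0$ whenever $p\in Ax$ and $q\in Ay$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case $J^A_\gamma$ is single-valued and defined on all of $\mathcal H$ for each $\gamma>0$, and $x=J^A_\gamma(v)$ means that $v-x\in\gamma Ax$.

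Expanding both sides shows that, for all $s,s',t,t'\in\mathcal H$,

$$2\langle s-s',s\rangle=\|s\|^2-\|s'\|^2+\|s-s'\|^2, \tag{2.1}$$

$$\langle 2s-s',2t-t'\rangle=2\langle s,t\rangle-\langle s',t'\rangle+2\langle s-s',t-t'\rangle. \tag{2.2}$$

**Lemma 2.1** ([13, Lemme 2.4], [14, Proposition 20.38]). *If $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $B:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone. Consequently, if $z_k\rightharpoonup z$, $v_k\in(A+B)z_k$ and $\|v_k\|\to0$, then $\mathbf 0\in(A+B)z$.*

**Lemma 2.2** (Opial; [14, Lemma 2.47]). *Let $S\subset\mathcal H$ be nonempty and let $\{y_n\}\subset\mathcal H$. Suppose that $\lim_{n}\|y_n-x\|$ exists for each $x\in S$ and that all weak sequential cluster points of $\{y_n\}$ lie in $S$. Then $\{y_n\}$ converges weakly to a point of $S$.*

## 3. The algorithm and weak convergence

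The assumptions on the operators are those of [12].

**Assumption 3.1.**

(a) $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone;

(b) $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, with $L>0$;

(c) $(A+B)^{-1}(\mathbf 0)\ne\emptyset$.

**Algorithm 1** (Inertial RFB splitting algorithm [12]). Fix $\gamma>0$, $\theta,\delta\in\mathbb R$ and $x_{-1},x_0,x_1\in\mathcal H$. For $n\ge1$, compute

$$
\begin{cases}
w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
y_n=2x_n-x_{n-1},\\
x_{n+1}=J^A_\gamma(w_n-\gamma By_n).
\end{cases}
$$

**Remark 3.1.** In [12] the parameters satisfy $\theta\ge0\ge\delta$. Their signs play no role in our argument.

Put $y_0:=2x_0-x_{-1}$, $u_n:=y_n-y_{n-1}$ for $n\ge1$, and

$$c:=1-\theta-\delta,\qquad \kappa:=\gamma L+|\theta+\delta|+|\delta|.$$

For $n\ge2$, put

$$p_n:=w_{n-1}-\gamma By_{n-1}-x_n\in\gamma Ax_n,\qquad h_n:=(\theta+\delta)u_n+\delta u_{n-1}-\gamma(By_n-By_{n-1}).$$

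**Lemma 3.1.** *Let Assumption 3.1 hold and let $\{x_n\}$ be generated by Algorithm 1. For $x\in(A+B)^{-1}(\mathbf 0)$ and $n\ge2$, define*

$$
\begin{aligned}
m_n&:=\langle p_n+\gamma Bx,\,x_n-x\rangle,\\
a_n&:=c\|y_n-x\|^2+2\langle h_n,y_n-x\rangle+2m_n+\kappa\|u_n\|^2+|\delta|\|u_{n-1}\|^2 .
\end{aligned}
$$

*Then $m_n\ge0$, and*

$$a_n\ge(c-\kappa)\|y_n-x\|^2,\qquad a_{n+1}\le a_n-(c-2\kappa)\|u_{n+1}\|^2-2m_{n+1}. \tag{3.1}$$

**Proof.** Since $p_n\in\gamma Ax_n$ and $-\gamma Bx\in\gamma Ax$, the monotonicity of $A$ gives $m_n\ge0$. The Lipschitz continuity of $B$ gives $\|h_n\|\le(\kappa-|\delta|)\|u_n\|+|\delta|\|u_{n-1}\|$, and hence

$$2|\langle h_n,v\rangle|\le(\kappa-|\delta|)\|u_n\|^2+|\delta|\|u_{n-1}\|^2+\kappa\|v\|^2\qquad\forall v\in\mathcal H. \tag{3.2}$$

Taking $v=y_n-x$ yields the first inequality in (3.1).

For the second, write the definition of $p_{n+1}$ as

$$(x_{n+1}-x_n)-\theta(x_n-x_{n-1})-\delta(x_{n-1}-x_{n-2})+p_{n+1}+\gamma By_n=\mathbf 0 .$$

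Twice this equation, minus the same equation at index $n-1$, is

$$u_{n+1}-\theta u_n-\delta u_{n-1}+(2p_{n+1}-p_n)+2\gamma By_n-\gamma By_{n-1}=\mathbf 0 .$$

By the definitions of $c$ and $h_n$, this is the same as

$$cu_{n+1}+h_{n+1}-h_n+(2p_{n+1}-p_n)+\gamma By_{n+1}=\mathbf 0. \tag{3.3}$$

Using first the monotonicity of $B$, then (2.2), and then the monotonicity of $A$, we get

$$
\begin{aligned}
\langle 2p_{n+1}-p_n+\gamma By_{n+1},\,y_{n+1}-x\rangle
&\ge\big\langle 2(p_{n+1}+\gamma Bx)-(p_n+\gamma Bx),\ 2(x_{n+1}-x)-(x_n-x)\big\rangle\\
&=2m_{n+1}-m_n+2\langle p_{n+1}-p_n,\,x_{n+1}-x_n\rangle\\
&\ge 2m_{n+1}-m_n .
\end{aligned}\tag{3.4}
$$

Now take the inner product of (3.3) with $2(y_{n+1}-x)$. By (3.4), (2.1) and $y_{n+1}-x=(y_n-x)+u_{n+1}$,

$$
\begin{aligned}
&c\|y_{n+1}-x\|^2+2\langle h_{n+1},y_{n+1}-x\rangle+2m_{n+1}\\
&\qquad\le c\|y_n-x\|^2+2\langle h_n,y_n-x\rangle+2m_n+2\langle h_n,u_{n+1}\rangle-c\|u_{n+1}\|^2-2m_{n+1}.
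\end{aligned}
$$

Bound $2\langle h_n,u_{n+1}\rangle$ by (3.2) and add $\kappa\|u_{n+1}\|^2+|\delta|\|u_n\|^2$ to both sides. The result is the second inequality in (3.1). □

The lemma dictates the condition on the parameters.

**Assumption 3.2.** The parameters satisfy $2\kappa<c$, that is, (1.5) holds.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $(A+B)^{-1}(\mathbf 0)$.*

**Proof.** Fix $x\in(A+B)^{-1}(\mathbf 0)$. Since $c>2\kappa>0$, Lemma 3.1 shows that $\{a_n\}$ is nonnegative and nonincreasing, and therefore convergent. By (3.1), $\{y_n\}$ is bounded, $u_n\to\mathbf 0$ and $m_n\to0$. Hence $h_n\to\mathbf 0$ and $a_n-c\|y_n-x\|^2\to0$. Thus $\lim_n\|y_n-x\|$ exists.

Let $d_n:=x_n-x_{n-1}=y_n-x_n$. Then $d_n=\frac12(d_{n-1}+u_n)$, so $\{d_n\}$ is bounded and $\limsup_n\|d_n\|\le\frac12\limsup_n\|d_n\|$. Therefore $d_n\to\mathbf 0$. It follows that $w_n-x_{n+1}\to\mathbf 0$ and $x_{n+1}-y_n\to\mathbf 0$, whence

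$$\gamma(A+B)x_{n+1}\ni p_{n+1}+\gamma Bx_{n+1}=w_n-x_{n+1}+\gamma(Bx_{n+1}-By_n)\to\mathbf 0 .$$

The sequences $\{x_n\}$ and $\{y_n\}$ have the same weak sequential cluster points, and by Lemma 2.1 these lie in $(A+B)^{-1}(\mathbf 0)$. By Lemma 2.2, $\{y_n\}$ converges weakly to a point of this set. So does $x_n=y_n-d_n$. □

**Corollary 3.1** ([12, Theorem 3.1]). *Under Assumption 3.1 and conditions (1.4), the sequence generated by Algorithm 1 converges weakly to a point of $(A+B)^{-1}(\mathbf 0)$.*

**Proof.** In (1.4) we have $\theta\ge0\ge\delta$, and the second bound on $\gamma$ gives $2\gamma L<1-7\theta-9|\delta|$. The left-hand side of (1.5) is therefore at most $2\gamma L+3\theta+3|\delta|<1$. □

**Remark 3.2.** Several ingredients come from earlier work.

- For $\theta=\delta=0$, the quantity $a_n-2m_n$ is the energy of Malitsky and Tam [4], evaluated along $\{y_n\}$. For $\delta=0\le\theta$, condition (1.5) becomes $2\gamma L+3\theta<1$, their condition for the inertial FRB algorithm.
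- Absorbing an inertial term into a correction such as $h_n$ is an idea of Morin, Banert and Giselsson [10].
- The monotonicity of $A$ at consecutive iterates is already used in [6,12].
- The increments $y_n-y_{n-1}$, and the passage from them to $x_n-y_n$, appear in the analysis of an averaged variant of (1.3) in [8].

To our knowledge, the new step is to reflect the whole recursion and to control $2p_{n+1}-p_n$ by (3.4).

**Remark 3.3.** The argument is shorter than the earlier ones for three reasons.

First, $\|y_n-y_{n-1}\|$ is never split. The weighted splitting that produces the constant $1+\sqrt2$ in [5,6,12] therefore disappears, even when there is no inertia.

Second, both inequalities in (3.1) use the same estimate (3.2). This replaces the expansions in [12, (3.10)–(3.15)], the separate nonnegativity argument in [12, (3.24)–(3.28)], and the second energy $b_n$ of [12]. It also avoids an inaccuracy: for $\theta=0$, inequality (3.25) of [12] reads $2\delta^2\|v\|^2\le|\delta|(\frac5{54}+\delta)\|v\|^2$ with $v=y_{n-2}-x_{n-2}$, which fails if $\delta\le-\frac5{54}$ and $v\ne\mathbf 0$. By Corollary 3.1, the theorem of [12] is unaffected.

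Third, $a_n$ contains only one squared distance to $x$. Opial's lemma thus applies directly, and the three-term version of it developed in [12, (3.38)–(3.42)] is not needed.

## 4. Examples

**Example 1** (Admissible step sizes). For $\delta\le0$, condition (1.5) reads

$$2\gamma L+\max\{3\theta+\delta,\,-\theta-3\delta\}<1 .$$

Table 1 compares it with (1.4). The last row is the pair with $\delta<0$ used in the experiments of [12].

**Table 1.** Supremum of the admissible values of $\gamma L$.

| $(\theta,\delta)$ | Conditions (1.4) | Condition (1.5) |
|---|---|---|
| $(0,0)$ | $0.25$ | $0.5$ |
| $(0.1,0)$ | $\approx0.124$ | $0.35$ |
| $(0,-0.1)$ | $\approx0.041$ | $0.35$ |
| $(0.012,-0.001)$ | not covered | $0.4825$ |

**Example 2** (Sharpness without inertia; Shehu [9]). Regard $\mathbb C$ as a real Hilbert space and let $Ax=Bx=iLx$. Assumption 3.1 holds and $\mathbf 0$ is the only solution. For $\theta=\delta=0$ and $\gamma=1/(2L)$, Algorithm 1 becomes

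$$\left(1+\tfrac i2\right)x_{n+1}=(1-i)x_n+\tfrac i2x_{n-1}.$$

The sequence $x_n=(-i)^n$ satisfies this recursion and does not converge. Hence, for $\theta=\delta=0$, the range $0<\gamma<1/(2L)$ in Theorem 3.1 cannot be replaced by a larger interval.

## 5. Conclusion and future research

The reflected points of the inertial RFB algorithm satisfy an FRB-type recursion, and identity (2.2) supplies the monotonicity needed to analyse it. Under Assumption 3.1, this gives a short proof of the theorem of [12] on the larger parameter region (1.5). The resulting step-size bound is sharp when $\theta=\delta=0$. We do not claim that (1.5) is sharp for other inertial parameters, and it would be interesting to determine the exact region of convergence.

## Acronyms

| Acronym | Meaning |
|---|---|
| FRB | Forward-reflected-backward (algorithm) |
| MIP | Monotone inclusion problem |
| RFB | Reflected–forward–backward (algorithm) |
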